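# Laplace Deconvolution with Unknown Variance: A Counterexample and a Corrected Rate Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Horrace and Parmeter (2020) state that their deconvolution estimator recovers an ordinary-smooth density at a polynomial rate when the noise is Laplace with unknown variance. We show that this statement is false, so it has no proof at full strength: two admissible models can generate the same data. We then give a short proof of a corrected theorem with the original bandwidth and exponents. The correction additionally assumes mutual independence of the regressors and error components, and bounded fourth moments for the target and the normalized first-stage error. Under these conditions we find the exact order of the mean integrated squared error. The stated rate holds, up to a constant, if and only if the target's characteristic function is nonnegative and is within $O(|\tau|^{1/2-2\delta})$ of its assumed lower bound $C_1|\tau|^{-\delta}$. Deleting an absolute value from the estimator removes the nonnegativity requirement.

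**JEL No.:** C13, C14

**Keywords:** Identification, Laplace Noise, Ordinary-Smooth Density, Variance Truncation

## 1 Introduction

A deconvolution problem asks for the density of a target $u$ when only a sum $\varepsilon=u+v$ with independent noise $v$ is available. If the law of $v$ is known, one divides the empirical characteristic function by that of the noise and inverts over a growing band of frequencies (Stefanski and Carroll, 1990). For targets of finite smoothness, the best rates are logarithmic under normal noise and polynomial under Laplace noise (Fan, 1991).

An unknown noise variance must be recovered from the same sample. Butucea and Matias (2005) and Meister (2006) do this for super-smooth noise, using a lower bound on the tail of the target's characteristic function. Horrace and Parmeter (2011) carry Meister's estimator over to regression residuals. Cai, Horrace and Parmeter (2020), hereafter CHP, propose the Laplace analogue.[^1] Their main result, Theorem 1, asserts a polynomial bound on the mean integrated squared error (MISE). The bound is claimed for each Laplace scale $b$, uniformly over targets whose characteristic functions satisfy $C_1\le|\tau|^\delta|h_u(\tau)|\le C_2$ for $|\tau|\ge T$.

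That theorem is false. Consider the two models

$$h_u(\tau)=\frac1{(1+\tau^2)^2},\quad b^2=\tfrac12,\qquad\text{and}\qquad h_u(\tau)=\frac1{(1+\tau^2)(1+\tau^2/2)},\quad b^2=1.$$

Both targets are admissible with $\delta=4$, $T=1$, $C_1=1/4$ and $C_2=2$. In both models $\varepsilon$ is a sum of the same three Laplace variables, and only the choice of the summand called noise differs. No estimator can be consistent in both.

Our purpose is therefore to determine what survives and to prove it simply. We strengthen the independence and moment conditions (Assumptions 1 and 5 below). The estimator then approaches a deterministic *pseudo-target* at the rate that CHP state. The distance from the pseudo-target to the truth is explicit, which gives a necessary and sufficient condition for their conclusion.

The estimator is due to CHP and its truncation idea to Meister (2006). Our three-term decomposition of the risk follows both papers. The counterexample rests on the classical self-decomposability of the Laplace law (see Kotz, Kozubowski and Podgórski, 2001). The simplification is to treat the truncated variance estimator as a Lipschitz function of the empirical characteristic function. One inequality then replaces the threshold sequence and the two tail-probability estimates of CHP, and both ranges of $\delta$ are handled together. We use no lemma from these papers, and we know of no earlier correction.

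Section 2 describes the estimator and the failure of identification. Section 3 contains the corrected theory, Section 4 two extensions, and Section 5 examples. Section 6 concludes, and the proofs follow the references.

[^1]: All statements about CHP refer to the June 2020 working paper. A journal version appeared in 2021; we have not examined its text.

## 2 The Laplace Problem and Its Identification

The data $(y_j,x_j)$, with $x_j\in\mathbb R^q$, follow

$$y_j=x_j'\beta+\varepsilon_j,\qquad \varepsilon_j=u_j+v_j,\qquad j=1,\dots,n. \tag{1}$$

Densities are denoted by $f$, characteristic functions by $h$, and the $L_2(\mathbb R)$ norm by $\|\cdot\|$.

**Assumption 1.** *The triples $(x_j,u_j,v_j)$ are i.i.d., and their three components are mutually independent.*

**Assumption 2.** *For some unknown $b>0$, $h_v(\tau)=(1+b^2\tau^2)^{-1}$.*

**Assumption 3.** *The target belongs to the class $\mathcal F_u$ of densities with $C_1|\tau|^{-\delta}\le|h_u(\tau)|\le C_2|\tau|^{-\delta}$ for $|\tau|\ge T$. Here $0<C_1<C_2$, $T>0$ and $\delta>1$.*

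CHP ask only for pairwise independence, whereas we need $x_j$ to be independent of $\varepsilon_j$. They also exclude $\delta=2$, which we allow.

Let $\beta_n$ estimate $\beta$, and put

$$\hat\varepsilon_j=y_j-x_j'\beta_n,\qquad \hat h(\tau)=\frac1n\sum_{j=1}^ne^{i\tau\hat\varepsilon_j}.$$

Let $b_n^2$ be half the sample variance of the residuals, with divisor $n$. The cutoff chosen by CHP is

$$k_n=\Big(\frac n{b_n^p}\Big)^{1/m},\qquad (m,p)=\begin{cases}(2\delta+6,\,2),&1<\delta\le1.5,\\ (4\delta+3,\,8),&\delta>1.5.\end{cases} \tag{2}$$

Of these exponents we use only that $m=\max\{2\delta+6,\,4\delta+3\}$ and $0<p<m$.

Write $\Pi(z,B)=\min\{\max\{z,0\},B\}$. With the convention $C_1/0=\infty$, their truncated estimator of $b^2$ is

$$\hat b_n^2=\Pi\Big(\frac{C_1}{k_n^{\delta+2}|\hat h(k_n)|}-\frac1{k_n^2},\ b_n^2\Big). \tag{3}$$

We study two density estimators at once:

$$\hat f_S(z)=\frac1{2\pi}\int_{-k_n}^{k_n}e^{-i\tau z}(1+\hat b_n^2\tau^2)\,S(\hat h(\tau))\,d\tau, \tag{4}$$

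where $S$ is either $\mathrm{abs}(w)=|w|$ or $\mathrm{id}(w)=w$. Equation (7) of CHP defines $\hat f_{\rm abs}$. The variant $\hat f_{\rm id}$ retains the phase of $\hat h$.

Theorem 1 of CHP assumes bounded regressors and $\sqrt n(\beta_n-\beta)=O_p(1)$. It claims that, for every noise law with $0<b^2\le b_n^2$,

$$\sup_{f_u\in\mathcal F_u}E\|\hat f_{\rm abs}-f_u\|^2\le r_n,\qquad r_n:=n^{-(2\delta-1)/m}. \tag{5}$$

The obstruction described in the introduction occurs at every smoothness order, however close $C_1$ is to $C_2$.

**Theorem 1.** *Let $\delta>1$, $0<C_1<C_2$ and $b_0>0$. For all sufficiently large $T$ there are a scale $b_1\in(0,b_0)$ and distinct densities $f_0,f_1\in\mathcal F_u$ such that, for every $n$ and every estimator $\hat f$,*

$$\max_{i=0,1}E_{f_i,b_i}\|\hat f-f_i\|^2\ \ge\ \tfrac14\|f_0-f_1\|^2>0.$$

*This holds even when $\beta$ is known. Both densities have positive characteristic functions and finite moments of all orders.*

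Appendix B gives the proof. In both models the noise variance is strictly below $\operatorname{Var}(\varepsilon)$, so with $\beta$ known the restriction $b^2\le b_n^2$ eventually holds almost surely. Thus (5) cannot be rescued by another estimator, a slower rate, or a constant depending on $b$. The construction works for any design and regression function. It therefore also contradicts Theorems 2 and 3 of CHP, which assert consistency on the same class.

The decisive error is in their Appendix C. To bound the probability of underestimating $b^2$, they replace $C_1k_n^{-\delta}/(1+b^2k_n^2)$ by $|h_\varepsilon(k_n)|$. This step requires $|h_u(k_n)|\le C_1k_n^{-\delta}$, which reverses the inequality in Assumption 3.

Normal noise does not have this problem. Its variance is read from $k_n^{-2}\ln|h_\varepsilon(k_n)|$, where an unknown bounded factor in $h_u$ costs only $O(k_n^{-2})$; compare the identification argument of Butucea, Matias and Pouet (2008). With Laplace noise, that factor multiplies the estimated variance.

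## 3 Corrected Asymptotic Theory

Two further conditions control the residuals and the data-dependent cutoff. Fix a constant $M$.

**Assumption 4.** *Almost surely, $|x_j|\le M$.*

**Assumption 5.** *$Eu_j^4\le M$, and $E|\sqrt n(\beta_n-\beta)|^4\le M$ for all $n$.*

Assumption 4 is that of CHP. Assumption 5 is stronger than theirs and is discussed in Section 4.2. Its second part is automatic when $\beta$ is known. The estimator $\beta_n$ may be computed from the same sample as (4).

From now on, $X\lesssim Y$ means that $X\le CY$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $(b,\delta,C_1,C_2,T,M,q)$. We write $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The bounds are thus uniform in the target for each fixed noise law, which is the semi-uniformity of Meister (2006).

The population counterparts of $b_n^2$, $k_n$ and $\hat b_n^2$ are

$$s^2=\tfrac12\operatorname{Var}(\varepsilon),\qquad \kappa=\kappa_n=\Big(\frac n{s^p}\Big)^{1/m},\qquad b_*^2=\Pi\Big(\frac{C_1}{\kappa^{\delta+2}|h_\varepsilon(\kappa)|}-\frac1{\kappa^2},\ s^2\Big).$$

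The *pseudo-target* $f_S^*$ is the function with Fourier transform $(1+b_*^2\tau^2)S(h_\varepsilon(\tau))$. It is deterministic but depends on $n$.

The main argument takes place on the event

$$\Omega=\{\kappa|\beta_n-\beta|\le1,\ \ \kappa|b_n-s|\le s/4\}.$$

The first lemma disposes of its complement.

**Lemma 1.** *Under Assumptions 1–5,*

$$E(b_n-s)^2\lesssim\frac1n,\qquad P(\Omega^c)\lesssim\frac{\kappa^2}n,\qquad E\big[\|\hat f_S\|^21_{\Omega^c}\big]\lesssim\frac{\kappa^7}n.$$

The second shows that, on $\Omega$, using residuals costs only a constant factor. The local supremum lets us evaluate $\hat h$ at the random frequency $k_n$.

**Lemma 2.** *Let $W(\tau)=1_\Omega\sup_{|t-\tau|\le1}|\hat h(t)-h_\varepsilon(t)|$. Under Assumptions 1–5, $EW(\tau)^2\lesssim1/n$ uniformly in $|\tau|\le\kappa+1$.*

The third is the Lipschitz property of the truncation. It holds sample by sample.

**Lemma 3.** *Under Assumptions 1–5, on $\Omega$,*

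$$|\hat b_n^2-b_*^2|\lesssim\kappa^{\delta+2}\big(W(\kappa)+|b_n-s|\big).$$

The lemmas are proved in Appendices C–E. Together with Plancherel's identity they give the rate in (5), but around the pseudo-target.

**Theorem 2.** *Under Assumptions 1–5, for either choice of $S$,*

$$E\|\hat f_S-f_S^*\|^2\ \lesssim\ \kappa^{1-2\delta}+\frac{\kappa^{2\delta+4}}n+\frac{\kappa^7}n\ \lesssim\ r_n.$$

*Moreover, $f_{\rm id}^*$ is a probability density whose convolution with Laplace noise of scale $b_*$ is exactly $f_\varepsilon$. Scale zero means no noise.*

See Appendix F. The second term is of no larger order than the first when $m\ge4\delta+3$, and the third when $m\ge2\delta+6$. These are the two exponents in (2).

It remains to compare the pseudo-target with the truth. The relative slack in the lower bound of Assumption 3 is

$$\eta(\tau)=1-\frac{C_1\tau^{-\delta}}{|h_u(\tau)|}\in[0,1),\qquad\tau\ge T.$$

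**Theorem 3.** *Under Assumptions 1–5,*

$$E\|\hat f_{\rm id}-f_u\|^2\asymp r_n+\eta(\kappa_n)^2,$$

$$E\|\hat f_{\rm abs}-f_u\|^2\asymp r_n+\eta(\kappa_n)^2+\big\|\,|h_u|-h_u\big\|^2.$$

Because these bounds are two-sided, they determine exactly when the rate of CHP holds.

**Corollary 1.** *Fix $b$, and let $\mathcal F\subset\mathcal F_u$ be a family of targets for which Assumptions 1–5 hold with common constants.*

*(i) We have $\sup_{\mathcal F}E\|\hat f_{\rm id}-f_u\|^2=O(r_n)$ if and only if, for some $A<\infty$,*

$$\big|\,|h_u(\tau)|-C_1\tau^{-\delta}\big|\le A\tau^{1/2-2\delta}\qquad\text{for all }\tau\ge T\text{ and }f_u\in\mathcal F. \tag{6}$$

*(ii) We have $\sup_{\mathcal F}E\|\hat f_{\rm abs}-f_u\|^2=O(r_n)$ if and only if (6) holds and every member of $\mathcal F$ has a real, nonnegative characteristic function.*

Both results are proved in Appendix G. Part (ii) is the corrected form of (5), with the estimator, cutoff and exponents unchanged. It requires $C_1$ to be the exact tail constant of the target; a lower bound on that constant is not enough. We make no claim that $r_n$ is the minimax rate under (6).

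## 4 Two Extensions

### 4.1 Using a Different Tail Constant

Suppose that (3) is computed with an arbitrary $C_0>0$ in place of $C_1$. Make the same replacement in $b_*^2$, $\eta$ and (6), leaving Assumption 3 unchanged. Then the risk bound in Theorem 2, Theorem 3 and Corollary 1 remain valid, with constants that also depend on $C_0$. Now $\eta$ can be negative, and we no longer assert that $f^*_{\rm id}$ is a density. Appendix H supplies the additional step.

### 4.2 The Moment Conditions

Fix a model satisfying Assumptions 1–4 and $Eu^4<\infty$, and suppose only that $\sqrt n(\beta_n-\beta)=O_p(1)$, as CHP do. The upper bounds in Theorems 2 and 3 then hold in probability. To see this, replace $\beta_n$ by $\beta$ whenever $\sqrt n|\beta_n-\beta|>K$. The modified sequence satisfies Assumption 5 for some $M$, and our proofs never use that $\beta_n$ is computable from the data. For large $K$, it agrees with $\beta_n$ with probability arbitrarily close to one. Markov's inequality gives the claim.

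For a uniform bound, some control of the spread of $u$ is needed even under (6). Take a positive $h$ satisfying Assumption 3 and (6), as in Section 5.3, and consider

$$h_u(\tau)=\tfrac12h(\tau)+\tfrac12e^{-\sigma^2\tau^2/2},\qquad\sigma\ge1.$$

These targets satisfy Assumption 3 and (6) with common constants, the lower one being $C_1/2$. Fix $n\ge2$, let $\beta$ be known, and send $\sigma\to\infty$. With probability $1/2$ the variable $u_1$ comes from the normal component. On that event $b_n\to\infty$ and $k_n\to0$ in probability. The supremum of the MISE over $\sigma$ is therefore at least

$$\frac1{4\pi}\int_{|\tau|>T}(C_1/2)^2|\tau|^{-2\delta}\,d\tau,$$

which does not depend on $n$.

## 5 Examples

Assumptions 1–5 are maintained in this section.

### 5.1 The Twice-Convolved Laplace Target

CHP simulate from the density $\frac14(1+|z|)e^{-|z|}$ and use $\delta=4$ and $C_1=1/4$. Here $h_u(\tau)=(1+\tau^2)^{-2}$, so $\eta(\tau)\to3/4$. Equation (9) below gives $b_*^2\to b^2/4$. By Theorem 3, the MISE of both estimators stays bounded away from zero.

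### 5.2 A One-Sided Target

In a stochastic frontier model $u$ has one sign. Its density is not symmetric, so $h_u\ne|h_u|$ and $\hat f_{\rm abs}$ is inconsistent.

For a gamma target with shape $\delta$ and scale $\theta$, we have $|h_u(\tau)|=(1+\theta^2\tau^2)^{-\delta/2}$. Taking $C_0=\theta^{-\delta}$ in Section 4.1 makes $|\eta(\tau)|$ of exact order $\tau^{-2}$. The MISE of $\hat f_{\rm id}$ then has exact order $r_n+n^{-4/m}$. This is $O(r_n)$ precisely when $\delta\le5/2$.

### 5.3 Targets That Attain the Stated Rate

The conditions of Corollary 1(ii) can be met for every $\delta>1$. With $w=(1+\tau^2)^{-1}$ and $\tau\neq0$, the binomial series gives

$$|\tau|^{-\delta}=w^{\delta/2}(1-w)^{-\delta/2}=\sum_{j\ge0}c_jw^{\delta/2+j},\qquad c_j>0.$$

Choose an integer $J\ge\delta/2$ and set

$$h(\tau)=C_1\Big(\sum_{j<J}c_jw^{\delta/2+j}+2c_Jw^{\delta/2+J}\Big),$$

where $C_1$ is chosen so that $h(0)=1$. This is the characteristic function of a finite mixture of differences of i.i.d. gamma variables. It is positive, and the distribution has all moments. As $|\tau|\to\infty$,

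$$h(\tau)-C_1|\tau|^{-\delta}\sim C_1c_J|\tau|^{-\delta-2J}.$$

Hence Assumption 3 and (6) hold for any $C_2>C_1$ once $T$ is large.

## 6 Conclusion

Two-sided polynomial bounds on a characteristic function do not in general separate a target from Laplace noise of unknown variance, and the main theorem of CHP fails for this reason. Under mutual independence and fourth-moment conditions, their rate does bound the distance from the estimator to a pseudo-target. It holds for the true density exactly when the tail constant is correct to the accuracy in (6) and, if the absolute value is retained, the target's characteristic function is nonnegative. Without knowledge of that constant, applications need some other identifying information, such as repeated measurements.

## References

[1] Butucea, C. and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*. 2005, 11, pp. 309–340.

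[2] Butucea, C., C. Matias and C. Pouet. Adaptivity in convolution models with partially known noise distribution. *Electronic Journal of Statistics*. 2008, 2, pp. 897–915.

[3] Cai, J., W. C. Horrace and C. F. Parmeter. Density deconvolution with Laplace errors and unknown variance. Center for Policy Research Working Paper 225, Syracuse University. June 2020. Journal version: *Journal of Productivity Analysis*. 2021, 56, pp. 103–113.

[4] Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*. 1991, 19, pp. 1257–1272.

[5] Horrace, W. C. and C. F. Parmeter. Semiparametric deconvolution with unknown error variance. *Journal of Productivity Analysis*. 2011, 35, pp. 129–141.

[6] Kotz, S., T. J. Kozubowski and K. Podgórski. *The Laplace Distribution and Generalizations*. 2001, Birkhäuser.

[7] Meister, A. Density estimation with normal measurement error with unknown variance. *Statistica Sinica*. 2006, 16, pp. 195–211.

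[8] Stefanski, L. A. and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*. 1990, 21, pp. 169–184.

## A General Facts

If $f$ has Fourier transform $h$, Plancherel's identity reads $2\pi\|f\|^2=\|h\|^2$. Both maps $S$ are 1-Lipschitz, preserve modulus, and commute with multiplication by positive numbers.

For $0\le\rho\le1$,

$$\frac{1+\rho b^2\tau^2}{1+b^2\tau^2}=\rho+\frac{1-\rho}{1+b^2\tau^2}. \tag{7}$$

This is the characteristic function of a variable that is zero with probability $\rho$ and Laplace otherwise. It is the self-decomposability mentioned in the introduction.

Now impose Assumptions 1–5. We have $b\le s\lesssim1$, so $n\asymp\kappa^m$ and $r_n\asymp\kappa^{1-2\delta}$. Take $n_0$ large enough that $\kappa\ge T+2$. Assumption 3 gives

$$\|h_u\|\lesssim1,\qquad\|\tau^2h_\varepsilon\|\asymp1,\qquad\int_{|\tau|>\kappa\pm1}|h_u|^2\,d\tau\asymp\kappa^{1-2\delta}. \tag{8}$$

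For the middle relation, use $|\tau^2h_\varepsilon|\le|h_u|/b^2$ from above and integrate over $[T,T+1]$ from below.

Substituting $h_\varepsilon=h_u/(1+b^2\tau^2)$ into the definition of $b_*^2$ gives

$$b_*^2=\Pi\big(b^2-(b^2+\kappa^{-2})\eta(\kappa),\ s^2\big). \tag{9}$$

In particular $0\le b_*^2\le b^2$. The Fourier transform of $f_S^*$ is $\lambda S(h_u)$, where

$$\lambda(\tau)=\frac{1+b_*^2\tau^2}{1+b^2\tau^2}\in(0,1].$$

Finally, put $\Delta=\beta_n-\beta$, $R=b_n/s$ and $\gamma=p/m\in(0,1)$, so that $k_n=\kappa R^{-\gamma}$. On $\Omega$ we have $|R-1|\le1/8$, and the mean value theorem gives

$$|k_n-\kappa|\le4\kappa|R-1|\le1. \tag{10}$$

## B Proof of Theorem 1

Choose $c$ and $\rho$ with $C_1<\rho c<c<C_2$. Set $b_1^2=\rho b_0^2$ and

$$h_0(\tau)=(1+c^{-2/\delta}\tau^2)^{-\delta/2},\qquad h_1(\tau)=h_0(\tau)\,\frac{1+b_1^2\tau^2}{1+b_0^2\tau^2}.$$

The first is the characteristic function of a difference of two i.i.d. gamma variables with shape $\delta/2$. The second is a characteristic function by (7). Both are positive and integrable, and their densities $f_0,f_1$ have all moments. Since $|\tau|^\delta h_0\to c$ and $|\tau|^\delta h_1\to\rho c$, the densities are distinct and lie in $\mathcal F_u$ for large $T$.

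By construction, $h_0/(1+b_0^2\tau^2)=h_1/(1+b_1^2\tau^2)$. The data therefore have the same law in both models. Take expectations under that law in

$$\|f_0-f_1\|^2\le2\|\hat f-f_0\|^2+2\|\hat f-f_1\|^2.\qquad\blacksquare$$

## C Proof of Lemma 1

(1) *Moments of $b_n-s$.* Let $s_n^2$ be half the sample variance of the true errors, so that

$$2s_n^2=\frac1n\sum_j(\varepsilon_j-E\varepsilon)^2-(\bar\varepsilon-E\varepsilon)^2.$$

Since $E\varepsilon^4\lesssim1$, we have $E(s_n^2-s^2)^2\lesssim1/n$. Both $s^2(s_n-s)^2$ and $(s_n-s)^4$ are at most $(s_n^2-s^2)^2$. The sample standard deviation is a seminorm, so $|b_n-s_n|\le M|\Delta|$. Hence

$$E(R-1)^2+E(R-1)^4\lesssim1/n. \tag{11}$$

This is the first assertion. The second follows from (11), Assumption 5 and Chebyshev's inequality.

(2) *A negative moment.* Let $\ell=\lceil m\rceil$ and $L=q+\ell+2$. Form $N=\lfloor n/L\rfloor$ disjoint blocks of $L$ observations. In block $i$, let $D_i$ be the distance in $\mathbb R^L$ from the error vector to the span of the constant vector and the $q$ regressor columns. On each block, the centered residuals differ from the errors by an element of that span. Therefore $2nb_n^2\ge\sum_iD_i^2$.

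Condition on the $x_j$ and $u_j$, and choose an $(\ell+1)$-dimensional subspace $H$ orthogonal to the span. The block's noise vector has density at most $(2b)^{-L}e^{-|z|/b}$. Integrating over $H^\perp$ shows that the projection of the error vector on $H$ has density bounded by a constant depending only on $b$, $q$ and $L$. The length of this projection is at most $D_i$. Since $|z|^{-\ell}$ is integrable over the unit ball of $\mathbb R^{\ell+1}$, it follows that $ED_i^{-\ell}\lesssim1$. Jensen's inequality now gives

$$Eb_n^{-\ell}\le(2n/N)^{\ell/2}\,\frac1N\sum_iED_i^{-\ell}\lesssim1.$$

In particular, $k_n$ is finite almost surely. By Hölder's inequality and (11),

$$E\big[R^{-1}1_{\{R<1/2\}}\big]\lesssim P(R<1/2)^{1-1/\ell}\lesssim n^{1/\ell-1}\lesssim\kappa/n. \tag{12}$$

(3) *The estimator off $\Omega$.* Use $|\hat h|\le1$ and $\hat b_n^2\le b_n^2$. Since both $-\gamma$ and $4-5\gamma$ lie in $[-1,4]$,

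$$\|\hat f_S\|^2\lesssim k_n+b_n^4k_n^5\lesssim\kappa^5(R^{-1}+R^4)\lesssim\kappa^5\big(1+(R-1)^4+R^{-1}1_{\{R<1/2\}}\big).$$

Multiply by $1_{\Omega^c}$ and take expectations. The bound $P(\Omega^c)\lesssim\kappa^2/n$, together with (11) and (12), gives the third assertion. $\blacksquare$

## D Proof of Lemma 2

For $t\in\mathbb R$ and $\xi\in\mathbb R^q$, define

$$Z(t,\xi)=\frac1n\sum_je^{i(t\varepsilon_j+\xi'x_j)}-h_\varepsilon(t)h_x(\xi).$$

It has mean zero by Assumption 1. Since $\hat\varepsilon_j=\varepsilon_j-x_j'\Delta$,

$$\hat h(t)-h_\varepsilon(t)=Z(t,-t\Delta)+h_\varepsilon(t)\big(h_x(-t\Delta)-1\big).$$

The last term has modulus at most $M|t||\Delta|/(1+b^2t^2)\le M|\Delta|/(2b)$, and $E|\Delta|^2\lesssim1/n$.

On $\Omega$, for $|t-\tau|\le1$, we have $|t\Delta|\le(\kappa+2)/\kappa\le2$. So $(t,-t\Delta)$ lies in the nonrandom box $Q=[\tau-1,\tau+1]\times[-2,2]^q$. On an interval $I$ of length at least one, every smooth $g$ satisfies the elementary Sobolev inequality $\sup_I|g|\le\int_I(|g|+|g'|)$. Applying it in each coordinate gives

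$$\sup_Q|Z|\le\sum_{\alpha\in\{0,1\}^{q+1}}\int_Q|\partial^\alpha Z|.$$

At each point, $\partial^\alpha Z$ is an average of $n$ centered i.i.d. variables with second moment $\lesssim1+E\varepsilon^2\lesssim1$. The volume of $Q$ is fixed, so the Cauchy–Schwarz inequality gives $E\sup_Q|Z|^2\lesssim1/n$. $\blacksquare$

## E Proof of Lemma 3

Let

$$\varphi(\tau)=\tau^{\delta+2}h_\varepsilon(\tau)=\frac{\tau^{\delta+2}}{1+b^2\tau^2}\,h_u(\tau).$$

Since $|h_u|\le1$ and $|h_u'|\le E|u|\lesssim1$, we have $|\varphi'(\tau)|\lesssim\tau^\delta$ for $\tau\ge1$.

Put $a=k_n^{\delta+2}|\hat h(k_n)|$ and $a_*=|\varphi(\kappa)|$. Assumption 3 gives $a_*\ge C_1/(1+b^2)$. On $\Omega$, (10) gives

$$|a-a_*|\le k_n^{\delta+2}W(\kappa)+|\varphi(k_n)-\varphi(\kappa)|\lesssim\kappa^{\delta+2}W(\kappa)+\kappa^{\delta+1}|b_n-s|.$$

It therefore suffices to show that $|\hat b_n^2-b_*^2|\lesssim|a-a_*|+|b_n-s|$.

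If $a<a_*/2$, this holds because $|a-a_*|\gtrsim1$, while $\hat b_n^2$ and $b_*^2$ both lie in $[0,2s^2]$. If $a\ge a_*/2$, use that $\Pi$ is 1-Lipschitz in each argument:

$$|\hat b_n^2-b_*^2|\le\frac{2C_1}{a_*^2}|a-a_*|+|k_n^{-2}-\kappa^{-2}|+|b_n^2-s^2|\lesssim|a-a_*|+|b_n-s|.\qquad\blacksquare$$

## F Proof of Theorem 2

For $|\tau|\le k_n$, the Fourier transform of $\hat f_S-f_S^*$ equals

$$(1+\hat b_n^2\tau^2)\big(S(\hat h)-S(h_\varepsilon)\big)+(\hat b_n^2-b_*^2)\,\tau^2S(h_\varepsilon).$$

Elsewhere its modulus is $\lambda|h_u|$. By Plancherel's identity, (8) and (10),

$$\|\hat f_S-f_S^*\|^21_\Omega\lesssim\kappa^{1-2\delta}+\kappa^4\int_{|\tau|\le\kappa+1}W(\tau)^2\,d\tau+(\hat b_n^2-b_*^2)^21_\Omega.$$

By Lemmas 1–3, the right side has expectation $\lesssim\kappa^{1-2\delta}+\kappa^5/n+\kappa^{2\delta+4}/n$. Since $\|f_S^*\|\lesssim1$, Lemma 1 shows that $\Omega^c$ contributes $\lesssim\kappa^7/n$. This proves the first inequality. The second follows from $n\asymp\kappa^m$ and $m=\max\{2\delta+6,4\delta+3\}$.

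By (7) with $\rho=b_*^2/b^2$, the function $\lambda h_u$ is an integrable characteristic function, so $f_{\rm id}^*$ is a density. Finally, $\lambda h_u/(1+b_*^2\tau^2)=h_\varepsilon$. $\blacksquare$

## G Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Write $\eta=\eta(\kappa)$. By (9),

$$b^2-b_*^2=\min\{b^2,(b^2+\kappa^{-2})\eta\},$$

which lies between $b^2\eta$ and $(b^2+1)\eta$. With (8), this gives

$$\|(1-\lambda)h_u\|=|b^2-b_*^2|\,\|\tau^2h_\varepsilon\|\asymp|\eta|. \tag{13}$$

Let $e=\lambda S(h_u)-h_u$ be the Fourier transform of $f_S^*-f_u$. Since $|S(h_u)|=|h_u|$, the triangle inequality gives, pointwise,

$$\big|\,|e|-|S(h_u)-h_u|\,\big|\le|1-\lambda|\,|h_u|\le|e|.$$

Thus $|e|\le|1-\lambda||h_u|+|S(h_u)-h_u|\le3|e|$, and

$$d:=\|f_S^*-f_u\|\asymp|\eta|+\|S(h_u)-h_u\|.$$

Let $\psi^2=E\|\hat f_S-f_u\|^2$. Theorem 2 and Minkowski's inequality give $|\psi-d|\lesssim\sqrt{r_n}$. On $\Omega$, the Fourier transform of $\hat f_S$ vanishes for $|\tau|>\kappa+1$. By Lemma 1 and (8),

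$$\psi^2\ge\frac{P(\Omega)}{2\pi}\int_{|\tau|>\kappa+1}|h_u|^2\,d\tau\gtrsim r_n.$$

These two facts imply $\psi\asymp d+\sqrt{r_n}$, which is the assertion for both choices of $S$. $\blacksquare$

*Corollary 1.* Put $g(\tau)=|h_u(\tau)|-C_1\tau^{-\delta}$, so that $|g(\tau)|\asymp\tau^{-\delta}|\eta(\tau)|$ for $\tau\ge T$. By Theorem 3, the risk bound in (i) is equivalent to

$$g(\kappa_n)=O(\kappa_n^{1/2-2\delta})\quad\text{uniformly over }\mathcal F. \tag{14}$$

Clearly (6) implies (14).

Conversely, $g$ is Lipschitz on $[T,\infty)$, uniformly over $\mathcal F$, and

$$\kappa_{n+1}-\kappa_n\lesssim\kappa_n^{1-m}\le\kappa_n^{1/2-2\delta}.$$

So (14) extends from the points $\kappa_n$ to all $\tau$ above some threshold. The threshold can be taken common to $\mathcal F$ because $s\asymp1$. Below it, $g$ is uniformly bounded, and enlarging $A$ gives (6).

For (ii), the additional term $\|\,|h_u|-h_u\|^2$ does not depend on $n$. It is $O(r_n)$ exactly when it is zero. By continuity, this means $h_u=|h_u|$ everywhere. $\blacksquare$

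## H Proof of the Extension in Section 4.1

Lemmas 1–3 do not use the value of the numerator in (3). The risk bound in Appendix F needs only $\lambda\lesssim1$, and now $0<\lambda\le s^2/b^2$. Appendix G applies once (13) is checked for $\eta<0$. In that case $|\eta|\le C_0/C_1$, and (9) gives

$$b_*^2-b^2=\min\big\{\tfrac12\operatorname{Var}(u),\ (b^2+\kappa^{-2})|\eta|\big\}.$$

It remains to show that $\operatorname{Var}(u)\gtrsim1$. For an independent copy $\tilde u$ of $u$,

$$1-|h_u(\tau)|^2=E\big[1-\cos\big(\tau(u-\tilde u)\big)\big]\le\tau^2\operatorname{Var}(u).$$

Evaluating this at a fixed $\tau\ge T$ with $C_2\tau^{-\delta}\le1/2$ gives the required lower bound. Hence $b_*^2-b^2\asymp|\eta|$, and (13) holds. $\blacksquare$
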